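# Hellinger model selection in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators built from robust tests satisfy a Hellinger oracle inequality on every linear space used to approximate the square root of a density, but they require a number of tests which is exponential in its dimension. We obtain the same inequality in polynomial time. It holds for an arbitrary linear space and an arbitrary density, with a universal constant and no logarithmic factor. The estimator is a stabilized form of Heron's iteration for square roots. We deduce model selection theorems, including one for exponentially large families of piecewise polynomials. For conditional densities, we get a logarithm-free bound with no assumption on the design. For Markov transitions, we need no mixing or minorization condition, and we show that the logarithm which then appears is unavoidable.

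*Keywords:* Hellinger distance, model selection, robust estimation, polynomial time, Markov chains.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be a sample from a density $s$ with respect to a measure $\mu$, and let $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2d\mu$. Le Cam [20] and Birgé [7, 8] showed how to turn tests between Hellinger balls into estimators. The usual models in the applications of this theory are linear spaces $V\subset\mathbb L_2(\mu)$ which approximate $\sqrt s$. If $V$ has dimension $D$, Birgé's T-estimator satisfies

$$
\mathbb E\,h^2(s,\hat s)\le C\Big[\inf_{g\in V}\int(\sqrt s-g)^2d\mu+\frac Dn\Big].\tag{1.1}
$$

The constant is universal and nothing is assumed about $s$ or $V$. Maximum likelihood on such models is analyzed in [5] with a Kullback–Leibler bias and conditions on the sup-norm structure of $V$.

The T-estimator compares the points of a net whose size is exponential in $D$. In [9], where he builds the required tests for independent variables, conditional densities and Markov chains, Birgé describes the loss of practical applicability as the price of this generality.

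Later work has dealt with particular cases. There are algorithms for finite families of candidates [21], for histograms [24, 25], for univariate piecewise polynomials [26], and for some mixture classes [12]. The $\rho$-estimators of [4, 3] become tractable saddle point problems on convex sets of densities. The set of squares $g^2$ is not convex, however, and its convex hull, which is used for instance in [28], has in general a dimension of order $D^2$. To our knowledge, no polynomial-time estimator was known to satisfy (1.1) for a general $V$.

We give such an estimator. It only uses the values of an orthonormal basis of $V$ at the observations, and it takes $O((n+D)^2D^2\log^2n)$ arithmetic operations. A single theorem covers the three frameworks of [9] and has the following consequences.

- For independent observations, the oracle inequality of T-estimators holds for any finite family of linear models, in time polynomial in the size of the family. All partitions generated by a tree can be handled in time polynomial in the size of the tree.
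- For conditional densities, (1.1) holds whatever the distribution of the design. Birgé [9] needs a design density bounded above and below, with a known lower bound. The general bounds of [25] and [3] contain a logarithmic factor. Our bound thus improves on these even if computation is disregarded.
- For Markov chains, we obtain in polynomial time, without the minorization assumption of [9], a bound of the type proved by Sart [24, Section 4] for a theoretical procedure. We also show that its logarithmic factor cannot be removed.

The starting point is an elementary remark. If $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ is an orthonormal basis of $V$, the coefficients of $\sqrt s$ form the mean of $\varphi(Y_1)/\sqrt{s(Y_1)}$. The second moment matrix of this vector is at most the identity, *whatever $V$ and $s$ may be*. We replace the unknown denominator by the current estimate and iterate. The difficulty is that this estimate can be tiny, or negative, where $s$ is not. We therefore enlarge it by a fitted quadratic form, just enough to restore the second moment bound.

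Several tools come from elsewhere. Second moment matrices as certificates of robustness, and the notion of stability, come from algorithmic robust statistics [14, 16, 23]. They are combined with gradient iterations in [15], under moment bounds at all parameter values, which fail here. Our proof of stability adapts the barrier method of [6] and its sequential versions [27, 11]. Other borrowings are indicated where they occur.

## 2. The framework and the main result

### 2.1. Observations and models

We observe pairs $(Z_i,Y_i)$, $1\le i\le n$, with $n\ge3$. For some filtration $(\mathcal F_i)_{i\ge0}$, the variable $Z_i$ is $\mathcal F_{i-1}$-measurable and $Y_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, the variable $Y_i$ has density $s(Z_i,\cdot)$ with respect to a $\sigma$-finite measure $\mu$. We write $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ for conditioning on $\mathcal F_{i-1}$, and we set

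$$
\|f\|_n^2=\sum_{i=1}^n\int f^2(Z_i,y)\,d\mu(y).
$$

The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality, and $\preceq$ is the order on symmetric matrices. The letter $C$ stands for universal constants.

A *model* is the linear span $V$ of functions $\varphi_1,\dots,\varphi_D$ of $(z,y)$ such that $\Gamma(z)=\int\varphi\varphi^\top(z,y)\,d\mu(y)$ is finite for every $z$. We put

$$
g_\theta=\langle\theta,\varphi\rangle,\qquad\Gamma_i=\Gamma(Z_i),\qquad G=\sum_{i=1}^n\Gamma_i,
$$

so that $\|g_\theta\|_n^2=\theta^\top G\theta$.

An estimator $\hat g=g_{\hat\theta}$ of $\sqrt s$ gives the conditional density $\hat s(z,\cdot)=\hat g^2(z,\cdot)/(\hat\theta^\top\Gamma(z)\hat\theta)$. If the denominator vanishes, we use any fixed density. Taking absolute values brings a function closer to $\sqrt{s(z,\cdot)}$, and normalizing it at most doubles its distance to this unit vector. Hence

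$$
h^2\big(s(z,\cdot),\hat s(z,\cdot)\big)\le1\wedge2\int(\sqrt s-\hat g)^2(z,y)\,d\mu(y).\tag{2.1}
$$

### 2.2. The estimator

Choose $\Lambda\succeq0$ such that $A=G+\Lambda$ is invertible. Write its Cholesky factorization $A=RR^\top$ and set $v_i=R^{-1}\varphi(Z_i,Y_i)$. Indices with $v_i=0$ are left out of all sums involving the $v_i$. For $t\in\mathbb R^D$ and $M\succ0$, let

$$
a_i=a_i(t,M)=\big(\langle t,v_i\rangle_+^2+v_i^\top Mv_i\big)^{-1/2},\qquad q_i=a_i^2\,v_i^\top Mv_i\in(0,1].
$$

**Definition 1.** The matrix $M$ is a *cushion* for $t$ if

$$
\sum_ia_i^2v_iv_i^\top\preceq14\,I\tag{2.2}
$$

and

$$
10\operatorname{tr}M\le1+\sum_iq_i.\tag{2.3}
$$

The first condition says that $M$ is large enough and the second that it is not needlessly large. Lemma 1 below shows how to find a cushion. Starting from $t=0$, we repeat $\lceil160\log n\rceil$ times the step

$$
t\ \longleftarrow\ \frac{79}{80}\,t+\frac1{80}\sum_ia_i(t,M)\,v_i,\qquad M\text{ a cushion for }t.\tag{2.4}
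$$

With the final value $\hat t$, we set $\hat\theta=(R^\top)^{-1}\hat t$ and $\hat g=g_{\hat\theta}$. Without the cushion, (2.4) would be an empirical, damped version of Heron's rule $g\leftarrow(g+s/g)/2$.

### 2.3. Its performance

**Theorem 1.** *Let $\Lambda\succeq0$, $A_0\succ0$ and $\theta\in\mathbb R^D$ be $\mathcal F_0$-measurable, with $A_0\preceq A$ almost surely. For every $\xi>0$, with probability at least $1-3e^{-\xi}$,*

$$
\|\sqrt s-\hat g\|_n^2\le C\Big[\|\sqrt s-g_\theta\|_n^2+\theta^\top\Lambda\theta+D+\log\det(A_0^{-1}A)+\xi\Big].\tag{2.5}
$$

*On the same event, (2.5) holds with $\xi+k$ in place of $\xi$ if $k$ of the $Y_i$ are replaced by arbitrary values, the $Z_i$ being unchanged.*

*Given $A$ and the vectors $\varphi(Z_i,Y_i)$, the computation of $\hat\theta$ takes $O((n+D)^2D^2\log^2n)$ arithmetic operations, comparisons and square roots.*

The estimator does not depend on $A_0$, $\theta$, $\xi$ or $k$. We shall use the theorem in two settings.

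**(A)** The whole design $(Z_i)$ is $\mathcal F_0$-measurable. We delete redundant basis functions until $G$ is invertible, which changes no distance $\|\cdot\|_n$; if none is left, $\hat g=0$. We take $\Lambda=0$ and $A_0=G$. The right-hand side of (2.5) then becomes
$$C\Big[\inf_{g\in V}\|\sqrt s-g\|_n^2+D+\xi\Big].$$
When $Z_i$ is constant, (2.1) and an integration in $\xi$ give (1.1).

**(B)** The design is arbitrary, and we take $A_0=\Lambda\succ0$.

## 3. The basic results

### 3.1. Finding a cushion

**Lemma 1.** *Fix $t$. Start from $M=I$ and perform one of the following moves as long as possible.*

1. *If some unit vector $\omega$ satisfies $\sum_ia_i^2\langle\omega,v_i\rangle^2>14$, replace $M$ by $M+\omega\omega^\top/84$.*
2. *If (2.3) fails, replace $M$ by $5M/6$.*

*This process stops at a cushion after at most $100(n\log n+12D)$ moves.*

*Proof.* Let
$$F(M)=\sum_i\log\big(\langle t,v_i\rangle_+^2+v_i^\top Mv_i\big)-12\operatorname{tr}M.$$
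Since $\prod(1+x_i)\ge1+\sum x_i$ for nonnegative $x_i$, the first move increases $F$ by at least $\log(7/6)-1/7>1/100$. The second increases it by

$$
\sum_i\log(1-q_i/6)+2\operatorname{tr}M\ge-\frac15\sum_iq_i+2\operatorname{tr}M>\frac15 .
$$

On the other hand $M\preceq(\operatorname{tr}M)I$, so that

$$
F(M)-F(I)\le n\log(1\vee\operatorname{tr}M)-12\operatorname{tr}M+12D\le n\log n+12D.\qquad\square
$$

Symmetric Gaussian elimination either certifies (2.2) or produces a suitable $\omega$. Each move therefore costs $O(nD^2+D^3)$ operations, which proves the last assertion of Theorem 1.

### 3.2. A deterministic inequality

**Definition 2.** Let $\delta\ge1$. A vector $\vartheta$ is *$\delta$-stable* if there is a set $J$ of indices with the following properties. It omits at most $\delta$ of the nonzero $v_i$, we have $\langle\vartheta,v_i\rangle>0$ for $i\in J$, and the vectors $w_i=v_i/\langle\vartheta,v_i\rangle$ satisfy

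$$
\sum_{i\in J}w_iw_i^\top\preceq2I,\qquad\Big|\sum_{i\in J}w_i-\vartheta\Big|^2\le\delta.
$$

This is a condition at the single point $\vartheta$. It nevertheless forces the iteration to contract from any starting point.

**Proposition 1.** *If $\vartheta$ is $\delta$-stable, then $|\hat t-\vartheta|\le342\sqrt\delta$.*

*Proof.* Consider one step (2.4), from $t$ to $t'$, with cushion $M$. Set $u=t-\vartheta$ and $\varrho^2=|u|^2+\delta$. For $i\in J$, let

$$
\alpha_i=\langle u,w_i\rangle,\qquad\gamma_i=w_i^\top Mw_i,\qquad r_i=\sqrt{(1+\alpha_i)_+^2+\gamma_i}.
$$

Then $a_iv_i=w_i/r_i$ and $q_i=\gamma_i/r_i^2$. By stability,

$$
\sum_J\alpha_i^2\le2|u|^2,\qquad\sum_J\gamma_i\le2\operatorname{tr}M.\tag{3.1}
$$

We use three scalar inequalities:

$$
q_i\le\alpha_i^2+\gamma_i,\qquad(1-r_i)^2\le\alpha_i^2+\gamma_i,\qquad\Big(\frac1{r_i}-1\Big)\alpha_i\le\frac12|\alpha_i|\sqrt{\gamma_i}.\tag{3.2}
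$$

The first is clear if $\alpha_i\ge0$ or $\alpha_i\le-1$. In the remaining case, the Cauchy–Schwarz inequality gives
$$\sqrt{\gamma_i}=(1+\alpha_i)\sqrt{\gamma_i}+\sqrt{\gamma_i}\,|\alpha_i|\le r_i\sqrt{\gamma_i+\alpha_i^2}.$$
The second is the triangle inequality for the points $((1+\alpha_i)_+,\sqrt{\gamma_i})$ and $(1,0)$ of the plane. In the third, the left-hand side is nonpositive if $\alpha_i\ge0$. If $\alpha_i<0$, then $r_i\le\sqrt{1+\gamma_i}\le1+\gamma_i$, and $1-1/r_i\le\gamma_i/(1+\gamma_i)\le\sqrt{\gamma_i}/2$.

*The cushion is small.* By (2.3), (3.1) and the first inequality of (3.2),
$$10\operatorname{tr}M\le1+\delta+2|u|^2+2\operatorname{tr}M.$$
Hence $\operatorname{tr}M\le\varrho^2/4$.

*The step contracts.* Let
$$e=\sum_J(1/r_i-1)w_i=\sum_J(1-r_i)a_iv_i.$$
The third inequality of (3.2) and (3.1) give
$$\langle u,e\rangle\le|u|\sqrt{\operatorname{tr}M}\le\varrho^2/2.$$
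The second inequality, together with (2.2), gives
$$|e|^2\le14\sum_J(1-r_i)^2\le28\big(|u|^2+\operatorname{tr}M\big)\le35\varrho^2.$$
With $\eta=1/80$, it follows that

$$
|(1-\eta)u+\eta e|^2\le\big[(1-\eta)^2+\eta(1-\eta)+35\eta^2\big]\varrho^2\le\Big(1-\frac1{160}\Big)\varrho^2.
$$

Now

$$
t'-\vartheta=(1-\eta)u+\eta e+\eta\Big(\sum_Jw_i-\vartheta\Big)+\eta\sum_{i\notin J}a_iv_i .
$$

The last sum has at most $\delta$ terms, so its norm is at most $\sqrt{14\delta}$ by (2.2). Since $\varrho\le|u|+\sqrt\delta$ and $1+\sqrt{14}\le5$, we get

$$
|t'-\vartheta|\le\Big(1-\frac1{320}\Big)|t-\vartheta|+\frac{17}{16}\sqrt\delta .
$$

After $\lceil160\log n\rceil$ steps, $|\hat t-\vartheta|\le|\vartheta|/\sqrt n+340\sqrt\delta$. Finally $\langle\vartheta,\sum_Jw_i\rangle=|J|\le n$. Therefore $|\vartheta|^2\le n+|\vartheta|\sqrt\delta$, so $|\vartheta|\le\sqrt n+\sqrt\delta$, and the result follows. $\square$

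### 3.3. Every approximation of $\sqrt s$ is stable

**Proposition 2.** *Under the assumptions of Theorem 1, with probability at least $1-3e^{-\xi}$, the vector $\vartheta=R^\top\theta$ is $\delta$-stable with $\delta$ equal to the right-hand side of (2.5), for a suitable $C$.*

*Proof.* We work conditionally on $\mathcal F_0$. Write

$$
s_i=s(Z_i,\cdot),\quad g_i=g_\theta(Z_i,\cdot),\quad b=\|\sqrt s-g_\theta\|_n,\quad\mathcal D=D+\log\det(A_0^{-1}A),
$$

and $|x|_*^2=x^\top A^{-1}x$. We repeatedly use the fact that a nonnegative supermartingale started at $1$ ends above $e^\xi$ with probability at most $e^{-\xi}$.

*Step 1: removing the misspecification.* Let $E_i=\{y:\ g_i(y)>0,\ 5s_i(y)\le6g_i^2(y)\}$ and

$$
W_i=\mathbf 1_{E_i}(Y_i)\,\frac{\varphi(Z_i,Y_i)}{g_i(Y_i)},\qquad\text{so that}\qquad\mathbb E_{i-1}W_iW_i^\top\preceq\frac65\Gamma_i.\tag{3.3}
$$

Since $\sqrt{5/6}\le11/12$, we have $\sqrt{s_i}\vee|g_i|\le12|\sqrt{s_i}-g_i|$ outside $E_i$. On $E_i$, we have $|s_i/g_i-g_i|\le3|\sqrt{s_i}-g_i|$. For every $x\in\mathbb R^D$, it follows that

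$$
\Big\langle x,\sum_i\mathbb E_{i-1}W_i-G\theta\Big\rangle=\sum_i\int g_x(Z_i,\cdot)\Big(\mathbf 1_{E_i}\frac{s_i}{g_i}-g_i\Big)d\mu\le12\,b\,\|g_x\|_n .
$$

As $G\preceq A$, this gives

$$
\Big|\sum_i\mathbb E_{i-1}W_i-G\theta\Big|_*\le12\,b.\tag{3.4}
$$

The probabilities $\pi_i=\mathbb P_{i-1}(Y_i\notin E_i)$ have sum at most $144b^2$, and $\mathbb E_{i-1}2^{\mathbf 1\{Y_i\notin E_i\}}\le e^{\pi_i}$. With probability at least $1-e^{-\xi}$, the number $N_1$ of indices with $Y_i\notin E_i$ therefore satisfies

$$
N_1\log2\le144b^2+\xi.\tag{3.5}
$$

*Step 2: controlling the second moment.* Start from $B_0=A_0/4$ and define recursively

$$
\tilde B_i=B_{i-1}+\tfrac74\Gamma_i,\quad\ell_i=W_i^\top\tilde B_i^{-1}W_i,\quad c_i=\mathbf 1\{\ell_i\le\tfrac15\},\quad B_i=\tilde B_i-c_iW_iW_i^\top.
$$

Then $B_i\succeq\frac45\tilde B_i\succ0$. Since $B_n+\sum_ic_iW_iW_i^\top=\frac14A_0+\frac74G\preceq2A$, we have

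$$
\sum_ic_iW_iW_i^\top\preceq2A,\qquad B_n\preceq2A.\tag{3.6}
$$

Let $\tau_i=\operatorname{tr}(\tilde B_i^{-1}\Gamma_i)$, which is $\mathcal F_{i-1}$-measurable. By the concavity of $\log\det$,
$$\log\det\tilde B_i\ge\log\det B_{i-1}+\tfrac74\tau_i.$$
Moreover $\det B_i=(1-c_i\ell_i)\det\tilde B_i$. Summing over $i$,

$$
\frac74\sum_i\tau_i+\sum_i\log(1-c_i\ell_i)\le\log\det(B_0^{-1}B_n)\le\mathcal D\log8 .\tag{3.7}
$$

For both values of $c_i$,
$$\frac{(5/4)^{1-c_i}}{1-c_i\ell_i}\le1+\frac54\ell_i.$$
By (3.3), $\mathbb E_{i-1}\ell_i\le\frac65\tau_i$, so the left-hand side has conditional mean at most $e^{3\tau_i/2}$. Let $N_2=\sum_i(1-c_i)$. With probability at least $1-e^{-\xi}$,

$$
N_2\log\frac54-\sum_i\log(1-c_i\ell_i)\le\frac32\sum_i\tau_i+\xi .
$$

Adding (3.7), we obtain

$$
N_2\log\frac54+\frac14\sum_i\tau_i\le\mathcal D\log8+\xi.\tag{3.8}
$$

Markov's inequality gives $\mathbb P_{i-1}(c_i=0)\le6\tau_i$. By (3.3) and the Cauchy–Schwarz inequality,

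$$
\Big|\sum_i\mathbb E_{i-1}[(1-c_i)W_i]\Big|_*^2\le\frac{36}5\sum_i\tau_i.\tag{3.9}
$$

*Step 3: controlling the mean.* We use the method of mixtures, as in [1]. Let $S=\sum_i(c_iW_i-\mathbb E_{i-1}[c_iW_i])$. For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$, because the derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. Apply this to $y_i=c_i\langle x,W_i\rangle$, for a fixed $x$. It shows that

$$
\mathbb E\exp\Big[\langle x,S\rangle-\frac12\sum_i\big(y_i^2+\mathbb E_{i-1}y_i^2\big)\Big]\le1.
$$

By (3.3) and (3.6), the sum is at most $4x^\top Ax$. Integrate with respect to $x\sim\mathcal N(0,A_0^{-1})$ and use $4A+A_0\preceq5A$. This yields
$$\mathbb E\Big[\det(5A_0^{-1}A)^{-1/2}\exp\big(|S|_*^2/10\big)\Big]\le1.$$
With probability at least $1-e^{-\xi}$, we thus have

$$
|S|_*^2\le5\,\mathcal D\log5+10\xi.\tag{3.10}
$$

*Conclusion.* Take $J=\{i:\ Y_i\in E_i,\ c_i=1\}$. It omits at most $N_1+N_2$ indices, and these numbers are bounded in (3.5) and (3.8). Since $\langle\vartheta,v_i\rangle=g_i(Y_i)$, we have $w_i=R^{-1}W_i$ for $i\in J$. The second moment condition is then (3.6). Finally $|\sum_Jw_i-\vartheta|=|\sum_ic_iW_i-A\theta|_*$, and

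$$
\sum_ic_iW_i-A\theta=S-\sum_i\mathbb E_{i-1}[(1-c_i)W_i]+\Big(\sum_i\mathbb E_{i-1}W_i-G\theta\Big)-\Lambda\theta .
$$

The first three terms are bounded by (3.10), by (3.8) and (3.9), and by (3.4). The last satisfies $|\Lambda\theta|_*^2\le\theta^\top\Lambda\theta$ because $\Lambda\preceq A$. $\square$

### 3.4. Proof of Theorem 1

We have $\|\hat g-g_\theta\|_n\le|\hat t-\vartheta|$, so (2.5) follows from Propositions 1 and 2. If $k$ observations are modified, remove their indices from $J$. This moves $\sum_Jw_i$ by at most $\sqrt{2k}$. Hence $\vartheta$ is $(2\delta+4k)$-stable for the modified data, and Proposition 1 applies again. $\square$

## 4. Model selection

### 4.1. General families

Let $\{V_m,\ m\in\mathcal M\}$ be a finite family of models of dimensions at most $D_m\ge1$. Choose weights such that $\sum_me^{-\Delta_m}\le1$.

In setting (A), put

$$
p_m=D_m+\Delta_m,\qquad b_m^2=\inf_{g\in V_m}\|\sqrt s-g\|_n^2 .
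$$

In setting (B), fix a probability $\nu$ on the design space and denote by $\|\cdot\|_\nu$ the norm of $\mathbb L_2(\nu\otimes\mu)$. We suppose that each model has an orthonormal basis for this norm, with matrix $G_m$, and we take $\Lambda=I$. For arbitrary non-random $g_m\in V_m$, put

$$
p_m=D_m+\Delta_m+\log\det(I+G_m),\qquad b_m^2=\|\sqrt s-g_m\|_n^2+\|g_m\|_\nu^2 .
$$

In both settings $p_m$ is observable.

Let $\hat g_m=\hat g_{m,m}$ be the estimator built on $V_m$, and let $p_{m,m}=p_m$. For $m\ne m'$, let $\hat g_{m,m'}=\hat g_{m',m}$ be the estimator built on the two bases put together, and let $p_{m,m'}=p_m+p_{m'}$. In the spirit of Goldenshluger and Lepski [18], we select a minimizer $\hat m$ of

$$
\operatorname{crit}(m)=\max_{m'}\Big[\|\hat g_{m,m'}-\hat g_m\|_n^2-Lp_{m,m'}\Big]+2Lp_m .\tag{4.1}
$$

**Theorem 2.** *There is a universal constant $L_0$ such that, for $L\ge L_0$ and $\xi>0$, with probability at least $1-3e^{-\xi}$,*

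$$
\|\sqrt s-\hat g_{\hat m}\|_n^2+Lp_{\hat m}\le9L\min_{m\in\mathcal M}\big(b_m^2+p_m+\xi\big).
$$

*The procedure requires at most $|\mathcal M|^2$ runs of the algorithm of Section 2.2.*

*Proof.* For each ordered pair $(m,m')$, apply Theorem 1 at level $\xi+\Delta_m+\Delta_{m'}$, with $g_\theta$ the chosen approximation of $\sqrt s$ in $V_m$. In setting (B), Fischer's inequality bounds the determinant associated with the two bases by $\det(I+G_m)\det(I+G_{m'})$. By a union bound and symmetry, with probability at least $1-3e^{-\xi}$,

$$
\|\sqrt s-\hat g_{m,m'}\|_n^2\le\frac{L_0}2\big(b_m^2\wedge b_{m'}^2+p_{m,m'}+\xi\big)\quad\text{for all }m,m'.\tag{4.2}
$$

On this event, $\|\hat g_{m,m'}-\hat g_m\|_n^2\le L(2b_m^2+p_{m,m'}+p_m+2\xi)$. Hence
$$\operatorname{crit}(m)\le L(2b_m^2+3p_m+2\xi).$$
Using $p_{\hat m,m}\le p_{\hat m}+p_m$, we get, for every $m$,

$$
\begin{aligned}
\|\sqrt s-\hat g_{\hat m}\|_n^2&\le2\|\hat g_{\hat m,m}-\hat g_{\hat m}\|_n^2+2\|\sqrt s-\hat g_{\hat m,m}\|_n^2\\
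&\le2\big[\operatorname{crit}(\hat m)-Lp_{\hat m}+Lp_m\big]+L\big(b_m^2+p_m+p_{\hat m}+\xi\big).
\end{aligned}
$$

It remains to use $\operatorname{crit}(\hat m)\le\operatorname{crit}(m)$. $\square$

### 4.2. Exponentially large families

Let $\mathcal T$ be a finite tree of sets of points $(z,y)$. Its root is the whole space, and each internal node is partitioned by its children, of which there are at least two. Let $U$ be a model of dimension $d$, for instance a space of polynomials. Let $\mathcal M$ be the family of all partitions made of nodes of $\mathcal T$, and set

$$
V_m=\bigoplus_{K\in m}U\mathbf 1_K,\qquad D_m=d|m|,\qquad\Delta_m=2|m|.
$$

A partition $m$ is described by a prefix code which uses one bit for each of the at most $2|m|-1$ nodes of its subtree. Hence $\sum_me^{-\Delta_m}\le1$. We choose bases cell by cell, so that $p_m=\sum_{K\in m}p(K)$ for some positive terms $p(K)$.

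Let $\hat g_K$ be the estimator built on $U\mathbf 1_K$, and let $m\vee m'$ be the common refinement of $m$ and $m'$. We now use (4.1) with

$$
\hat g_m=\sum_{K\in m}\hat g_K,\qquad\hat g_{m,m'}=\hat g_{m\vee m'},\qquad p_{m,m'}=p_{m\vee m'}.
$$

**Proposition 3.** *With these definitions, the risk bound of Theorem 2 remains true. The estimator is computed with $|\mathcal T|$ runs of the algorithm in dimension at most $d$, followed by $O(|\mathcal T|^2)$ evaluations of quadratic forms, additions and comparisons.*

*Proof.* For the model $V_m$, the matrices $A$ and $R$ are block diagonal, and each $v_i$ lies in a single block. If $\vartheta$ is $\delta$-stable, its blocks are therefore $\delta_K$-stable with $\sum_K\delta_K\le|m|+2\delta$. Applying Proposition 1 to each block shows that $\sum_{K\in m}\hat g_K$ satisfies (2.5), with $D_m$ in place of $D$.

We have $V_m\subset V_{m\vee m'}$ and $\Delta_m+\Delta_{m'}\le2p_{m\vee m'}$, so (4.2) holds. Each cell of $m\vee m'$ is a cell of $m$ or of $m'$, so $p_{m,m'}\le p_m+p_{m'}$. The proof of Theorem 2 then goes through unchanged.

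For the computation we follow the dynamic programming idea of [24]. We have $\operatorname{crit}(m)=\sum_{K\in m}c(K)$, with

$$
c(K)=2Lp(K)+\max_{m'}\sum_{K'\in m'}\Big[\|(\hat g_{K'}-\hat g_K)\mathbf 1_{K'}\|_n^2-Lp(K')\Big],
$$

where $m'$ runs over the partitions of $K$ into nodes. Each such maximum is found by one pass from the leaves up to $K$. One more pass minimizes $\sum_{K\in m}c(K)$. $\square$

### 4.3. Independent variables

Let the $Y_i$ be independent with densities $s_i$, and take $Z_i=i$. This is setting (A). From now on we take $L=L_0$, and $\hat s$ is the density associated with $\hat g_{\hat m}$. Theorem 2 and (2.1) give

$$
\mathbb E\sum_{i=1}^nh^2(s_i,\hat s_i)\le C\min_m\Big[\inf_{g\in V_m}\sum_{i=1}^n\int\big(\sqrt{s_i}-g(i,\cdot)\big)^2d\mu+D_m+\Delta_m\Big].
$$

This is the oracle inequality of T-estimators for linear models.

As an illustration, consider i.i.d. observations and the family of Section 4.2. Suppose that, for each $N\le n$, some partition with at most $N$ cells approximates $\sqrt s$ in $\mathbb L_2(\mu)$ within $\rho N^{-\sigma}$. Approximation bounds of this form are known for inhomogeneous Besov classes [13]. Choosing $N=\lceil(n\rho^2)^{1/(2\sigma+1)}\rceil$ gives

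$$
\mathbb E\,h^2(s,\hat s)\le Cd\,\big(\rho^{2/(2\sigma+1)}n^{-2\sigma/(2\sigma+1)}+n^{-1}\big),
$$

the bound being trivial if $N>n$. There is no logarithmic loss, and neither $\rho$ nor $\sigma$ has to be known.

## 5. Conditional densities

Let the pairs $(Z_i,Y_i)$ be i.i.d., and let $P$ be the unknown distribution of $Z_1$. Conditioning on the design puts us in setting (A). We measure the loss on a new design point:

$$
\mathbf h^2(s,\hat s)=\int h^2\big(s(z,\cdot),\hat s(z,\cdot)\big)\,dP(z).
$$

**Theorem 3.** *For every $P$ and every $s$, the estimators of Theorem 2 and Proposition 3 satisfy*

$$
\mathbb E\,\mathbf h^2(s,\hat s)\le C\min_m\Big[\inf_{g\in V_m}\int(\sqrt s-g)^2\,d(P\otimes\mu)+\frac{D_m+\Delta_m}n\Big].
$$

The proof rests on the next lemma, which needs no moment assumption. It combines the Gaussian smoothing of [22] with forward and backward martingales, used as in [2].

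**Lemma 2.** *Let $\Phi(u)=\int1\wedge u^\top\Gamma(z)u\,dP(z)$ and $N=\lfloor n/3\rfloor$. With probability at least $1-4e^{-\xi}$,*

$$
N\Phi(u)\le4u^\top Gu+64D+40\xi\qquad\text{for all }u\in\mathbb R^D.
$$

*Proof.* For a variable $X$ with values in $[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Fix $\varepsilon>0$ and set

$$
H_j=\varepsilon I+\sum_{i\le j}\Gamma_i,\qquad\lambda_j=1\wedge\operatorname{tr}(H_{j-1}^{-1}\Gamma_j),\qquad\pi_j=\int1\wedge\operatorname{tr}\big(H_j^{-1}\Gamma(z)\big)\,dP(z).
$$

Considering the eigenvalues of $H_{j-1}^{-1}\Gamma_j$ shows that $\lambda_j\le2\operatorname{tr}(H_j^{-1}\Gamma_j)$. Condition on the unordered sample $Z_1,\dots,Z_j$ and on $Z_{j+1},\dots,Z_n$. The later $\lambda$'s are then known, and $\lambda_j$ has mean at most $2D/j$ by exchangeability. Applying this for $j=N+1,\dots,2N$ in turn gives
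$$\mathbb E\exp\sum_{j=N+1}^{2N}\lambda_j\le e^{4D}.$$
Given $Z_1,\dots,Z_{j-1}$, the mean of $\lambda_j$ is $\pi_{j-1}$, so that also
$$\mathbb E\exp\sum_{j=N+1}^{2N}(\pi_{j-1}/2-\lambda_j)\le1.$$
The sequence $(\pi_j)$ is nonincreasing. Therefore $N\pi_{2N}\le8D+4\xi$ with probability at least $1-2e^{-\xi}$.

We now condition on $Z_1,\dots,Z_{2N}$. We write $H=H_{2N}$, and $\sum'$ for sums over $2N<i\le3N$. Outside a further event of probability at most $e^{-\xi}$,

$$
\sum\nolimits'1\wedge\operatorname{tr}(H^{-1}\Gamma_i)\le2N\pi_{2N}+\xi\le16D+9\xi.
$$

The function $f(x)=N\Phi(x)/2-\sum'1\wedge x^\top\Gamma_ix$ satisfies $\mathbb Ee^{f(x)}\le1$ for each $x$. Let $Q_u=\mathcal N(u,H^{-1})$. Outside a last event of probability at most $e^{-\xi}$, we have $\int e^fdQ_0\le e^\xi$. The variational formula for the Kullback–Leibler divergence then gives

$$
\int f\,dQ_u\le\tfrac12u^\top Hu+\xi\qquad\text{for all }u.
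$$

For any $\zeta$ and $z$, one of the two values $(u\pm\zeta)^\top\Gamma(z)(u\pm\zeta)$ is at least $u^\top\Gamma(z)u$. By symmetry, $\int\Phi\,dQ_u\ge\Phi(u)/2$. By Jensen's inequality,
$$\int1\wedge x^\top\Gamma_ix\,dQ_u(x)\le u^\top\Gamma_iu+1\wedge\operatorname{tr}(H^{-1}\Gamma_i).$$
Altogether,
$$N\Phi(u)/4\le u^\top Gu+\varepsilon|u|^2+16D+10\xi\qquad\text{for all }u.$$
The events on which this holds decrease with $\varepsilon$, and we let $\varepsilon$ tend to $0$. $\square$

*Proof of Theorem 3.* Fix $m$ and $g\in V_m$ with $B=\int(\sqrt s-g)^2d(P\otimes\mu)<\infty$. By (2.1),

$$
\mathbf h^2(s,\hat s)\le4B+4\int\Big[1\wedge\int(\hat g_{\hat m}-g)^2(z,y)\,d\mu(y)\Big]dP(z).
$$

For each $m'$, apply Lemma 2 to $V_m+V_{m'}$ at level $\xi+\Delta_{m'}$. With probability at least $1-4e^{-\xi}$, the last integral is at most
$$\frac Cn\big(\|\hat g_{\hat m}-g\|_n^2+p_m+p_{\hat m}+\xi\big).$$
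Theorem 2 controls both $\|\hat g_{\hat m}-\sqrt s\|_n^2$ and $p_{\hat m}$. Thus, with probability at least $1-7e^{-\xi}$,

$$
n\,\mathbf h^2(s,\hat s)\le C\big(nB+\|\sqrt s-g\|_n^2+p_m+\xi\big).
$$

We integrate in $\xi$ and use $\mathbb E\|\sqrt s-g\|_n^2=nB$. $\square$

## 6. Markov chains

Let $X_0,\dots,X_n$ be a Markov chain with transition density $s$ with respect to $\mu$. Take $Z_i=X_{i-1}$ and $Y_i=X_i$. We are in setting (B), and Theorem 2 applies to every such chain. As in [24], we use the empirical loss

$$
H^2(s,t)=\frac1n\sum_{i=0}^{n-1}h^2\big(s(X_i,\cdot),t(X_i,\cdot)\big).
$$

A bound on the marginal distributions is enough to make the risk bound deterministic.

**Corollary 1.** *Suppose that the average of the distributions of $X_0,\dots,X_{n-1}$ is at most $\beta\nu$, for some unknown $\beta\ge1$. Then*

$$
\mathbb E\,H^2(s,\hat s)\le C\min_m\Big[\beta\inf_{g\in V_m}\|\sqrt s-g\|_\nu^2+\frac{D_m\log(1+n\beta)+\Delta_m}n\Big].
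$$

*Proof.* Take for $g_m$ the projection of $\sqrt s$ on $V_m$. Then $\|g_m\|_\nu\le1$ and $\mathbb E\|\sqrt s-g_m\|_n^2\le n\beta\|\sqrt s-g_m\|_\nu^2$. Moreover $\mathbb EG_m\preceq n\beta I$, so $\mathbb E\log\det(I+G_m)\le D_m\log(1+n\beta)$ by concavity. We conclude by Theorem 2 and (2.1). $\square$

The logarithm disappears on ellipsoids. Suppose that $\sqrt s=\sum_j\theta_j\varphi_j$ in an orthonormal system, with $\sum_jj^{2\sigma}\theta_j^2\le\rho^2$. Use Theorem 1 with the first $D=\lceil n^{1/(2\sigma+1)}\rceil$ functions and $\Lambda=\operatorname{diag}(n(j/D)^{2\sigma})$. The first two terms of (2.5) have mean at most $2n\beta\rho^2D^{-2\sigma}$, and

$$
\mathbb E\log\det(\Lambda^{-1}A)\le\sum_{j\le D}\log\big(1+\beta(D/j)^{2\sigma}\big)\le D\big[\log(1+\beta)+2\sigma\big].
$$

The risk is thus $O(n^{-2\sigma/(2\sigma+1)})$, still without any mixing assumption.

For general linear models, the logarithm is necessary. In other words, the transfer of rates from densities to transitions obtained in [9] fails once the ergodicity assumption of that paper is dropped. A similar effect is known in regression with adaptive covariates [19].

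**Proposition 4.** *Let $n=Nq$ with $N$ and $q$ positive integers. There are a finite state space with at most $n(n+1)$ points, an initial state, and a model $V$ of dimension at most $2N+1$ such that every estimator $\tilde s$ satisfies*

$$
\sup_{s:\ \sqrt s\in V}\mathbb E_s\,H^2(s,\tilde s)\ge\frac N{48\,n}\log\Big(1+\frac q2\Big).
$$

*Proof.* The chain records a sequence of $n$ bits, cut into $N$ blocks of length $q$. Its state is the current time, counted modulo $n$, together with the number of ones observed so far in the current block. Each state has two possible successors, according to the value of the next bit. We take for $\mu$ the counting measure.

For $\theta\in[0,1]^N$, let $s_\theta$ be the transition under which the bits of block $j$ are independent Bernoulli variables with mean $\theta_j$. Let $u$ be the transition given by Laplace's rule: after $i$ bits of a block, $k$ of which are ones, the next bit of this block is a one with probability $(k+1)/(i+2)$. Let $V$ be spanned by $\sqrt u$ and by the $2N$ indicators of the events "the next bit belongs to block $j$ and equals $e$". It contains $\sqrt u$ and all the $\sqrt{s_\theta}$.

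Draw $\theta$ uniformly, and then the chain according to $s_\theta$. The marginal distribution of the trajectory is exactly $\mathbb P_u$. By the triangle inequality, $\mathbb EH^2(u,s_\theta)$ is therefore at most four times the maximal risk of $\tilde s$.

The squared Hellinger distance between two Bernoulli distributions is at least half the squared difference of their means. After $i$ bits, Laplace's rule estimates $\theta_j$ with mean squared error $1/[6(i+2)]$. Hence

$$
\mathbb EH^2(u,s_\theta)\ge\frac N{12n}\sum_{i=0}^{q-1}\frac1{i+2}\ge\frac N{12n}\log\Big(1+\frac q2\Big).\qquad\square
$$

In this example, Corollary 1 applies with $\nu$ uniform and $\beta\le n(n+1)$. The upper and lower bounds are both of order $N\log n/n$ when $N\le\sqrt n$.

## 7. Conclusion

For linear approximation of $\sqrt s$, the generality and robustness of estimators based on tests are compatible with polynomial running time. This holds for densities, conditional densities and Markov transitions alike.

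The result has limits. The constants are large and we have not tried to optimize them. For Markov chains our loss is empirical, whereas that of [9] is deterministic. Nonlinear models, such as the translation families of Section 4.4 of [9], are not covered.

Some structure on an exponentially large family, like that of Section 4.2, also seems indispensable. Let $\mu=\mathcal N(0,I_p)$, and consider all models spanned by the constant function and $k$ coordinates. If $v$ has $k$ nonzero coordinates, the square root of the density of $\mathcal N(v,I_p)$ lies within squared distance $|v|^4/32$ of one of these models. The oracle inequality would therefore detect a sparse mean of small constant norm, under a small constant fraction of contamination, from $O(k\log p)$ observations. There is strong evidence, though no unconditional proof, that polynomial-time algorithms need about $k^2$ observations for this task [17, 10].
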